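\documentclass[12pt]{article}
\usepackage{a4,amsmath,amsthm,amssymb,natbib,enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\cip}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\ind}[3]{\ensuremath{#1 \cip #2 \mid #3}}
\newcommand{\on}[1]{\ensuremath{\;[#1]}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Separoid Properties of\\
  Extended Conditional Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

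\begin{document}
\maketitle

\begin{abstract}
  We give a short, self-contained proof of the theorem of Constantinou
  and Dawid that extended conditional independence obeys versions of
  the separoid axioms.  The relation is written as an inclusion
  between vector spaces of functions.  Symmetry is then one
  orthogonality computation, and contraction is a chain of inclusions.
  Weak union, originally proved in three different ways under three
  different conditions, has a single proof under a condition weaker
  than each of them: the laws of the conditioning variable are
  dominated.  We also show, following Burkholder, when this condition
  can be dropped, and that it cannot always be dropped.
\end{abstract}

\section{Introduction}

Many statistical assumptions say that one conditional distribution
serves for a whole family of probability measures.  \citet{daw79}
proposed to treat such assumptions as conditional independence
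statements in which some variables are not random.  Thus sufficiency
of a statistic $T$ for a parameter $\theta$, with data $X$, reads
\ind{X}{\theta}{T}.  In causal inference, if $\Sigma$ records whether
a treatment $T$ was imposed or merely observed, then
\ind{Y}{\Sigma}{T} says that the response $Y$ depends on $T$ in the
same way in both cases.  To reason with such statements one needs to
know which of the usual rules remain valid.

An early rigorous calculus, based on statistical operations, is that
of \citet{daw80}.  \citet{cd}, henceforth CD, defined \emph{extended
  conditional independence} and proved separoid-type properties for
it, culminating in their Theorem~7.1.  (We follow the numbering of
their 2015 preprint.)  Their proof passes through several equivalent
definitions, the axioms of ordinary conditional independence, and two
sets of one-sided rules.  It treats weak union three times: by a
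Bayesian product-space construction for discrete regime spaces, by a
direct calculation for discrete variables, and by a third argument
when there is a dominating regime.  \citet{forre} proves separoid
rules for a stronger relation, which asks for a Markov kernel common
to all regimes.  His left weak union rests on the existence of
conditional kernels, and he records the corresponding rule for the
relation of CD as open in general.

The proof below needs three short lemmas and one proposition, and
covers variables with arbitrary measurable ranges.  It uses no product
space, no kernels and no prior theory of conditional independence.
Several ingredients are borrowed.  Lemma~\ref{lem:absorb} is
essentially Lemma~3.6 of CD, and Lemma~\ref{lem:hs} is due to
\citet{hs}; we prove both.  Taking conditional expectations under a
dominating measure is the idea of Proposition~5.2 of CD, and is
classical in the theory of sufficiency \citep{hs,bah}.  Our
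contribution is the linear formulation, together with the observation
that only the conditioning variable has to be dominated, which turns
the three cases into one.

Section~\ref{sec:sep} recalls the axioms.  Section~\ref{sec:eci} does
all the measure theory, for one fixed set of regimes, and
Section~\ref{sec:gen} deduces the theorem.  Section~\ref{sec:other},
which the proof does not use, examines weak union without domination
and recovers the Bayesian interpretation.  Section~\ref{sec:disc}
concludes.

\section{Separoids}
\label{sec:sep}

A ternary relation on a join semilattice is a \emph{separoid}
\citep{daw01} when it obeys these rules:
\begin{itemize}
\item[P1.] (Symmetry) \ind{x}{y}{z} implies \ind{y}{x}{z}.
\item[P2.] \ind{x}{y}{y}.
\item[P3.] (Decomposition) \ind{x}{y}{z} and $w\le y$ imply
  \ind{x}{w}{z}.
\item[P4.] (Weak union) \ind{x}{y}{z} and $w\le y$ imply
  \ind{x}{y}{z\vee w}.
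\item[P5.] (Contraction) \ind{x}{y}{z} and \ind{x}{w}{y\vee z} imply
  \ind{x}{y\vee w}{z}.
\end{itemize}
Exchanging the first two terms throughout one of P2--P5 gives its
\emph{mirror image}.  Our plan is to prove the mirror images for an
asymmetric relation, and then to pass to the general relation by
symmetry.

\section{Extended conditional independence}
\label{sec:eci}

Let $\{\mP_s:s\in\cS\}$ be probability measures on $(\Omega,\cA)$,
indexed by a set $\cS$ of \emph{regimes}.  A \emph{stochastic
  variable} is a measurable map from $\Omega$ to any measurable space.
We write $W\preceq X$ when $W$ is a measurable function of $X$, so
that $\sigma(W)\subseteq\sigma(X)$.  A \emph{decision variable} is any
function on $\cS$, and its \emph{fibres} are its non-empty level sets.
Decision variables are \emph{complementary} if their values jointly
determine the regime.\footnote{This is how CD describe and use the
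  notion, although their preprint has the word ``surjection'' where
  ``injection'' is meant.}  The identity on $\cS$ is $\Sigma$, and $0$
stands for a constant variable of either kind.

Let $B(X)$ be the space of bounded real $\sigma(X)$-measurable
functions.  For non-empty $R\subseteq\cS$, put
\[
  N_R(X)=\{n \text{ bounded and $\cA$-measurable}:\
  \mE_s(nu)=0 \text{ for all } u\in B(X),\ s\in R\}.
\]
This vector space is stable under multiplication by $B(X)$, and it
shrinks when $R$ or $\sigma(X)$ grows.

\begin{definition}
  \label{def:basic}
  We write \ind{X}{Y}{Z}\on{R} if
  \[
    B(X)\subseteq B(Z)+N_R(Y,Z).
  \]
  For a decision variable $\Phi$, we write \ind{X}{Y}{Z}\on{\Phi} if
  this holds for every fibre $R$ of $\Phi$.
\end{definition}

A decomposition $f=w+n$ of this kind says exactly that $w\in B(Z)$ is
a version of $\mE_s(f\mid Y,Z)$ for all $s\in R$ at once.  We call $w$
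a \emph{common version} for $f$; by truncation we may take
$|w|\le\sup|f|$.  Hence, for complementary $\Theta$ and $\Phi$, the
relation \ind{X}{(Y,\Theta)}{(Z,\Phi)} of CD (Definition~3.2) is
precisely \ind{X}{Y}{Z}\on{\Phi}.

We shall use the monotone class theorem \citep[Theorem~3.14]{wil}: a
vector space of bounded functions that is closed under bounded
increasing limits, and contains the constants and the indicators of a
$\pi$-system, contains all bounded functions measurable for the
$\sigma$-algebra which that $\pi$-system generates.

\begin{lemma}
  \label{lem:absorb}
  If \ind{X}{Y}{Z}\on{R}, then $B(X,Z)\subseteq B(Z)+N_R(Y,Z)$.
\end{lemma}

\begin{proof}
  The space on the right contains $B(X)$ and is stable under
  multiplication by $B(Z)$, so it contains $\one_{A\cap C}$ for
  $A\in\sigma(X)$ and $C\in\sigma(Z)$.  If $f_k\uparrow f$ boundedly
  and the $f_k$ have uniformly bounded common versions $w_k$, then
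  $\limsup_k w_k$ is a common version for $f$, by conditional
  dominated convergence under each $\mP_s$.  Now apply the monotone
  class theorem.
\end{proof}

\begin{lemma}
  \label{lem:sym}
  If \ind{X}{Y}{Z}\on{\{s\}} for each $s\in R$, and
  \ind{Y}{0}{Z}\on{R}, then \ind{Y}{X}{Z}\on{R}.
\end{lemma}

\begin{proof}
  Write $g\in B(Y)$ as $v+m$ with $v\in B(Z)$ and $m\in N_R(Z)$; note
  that $m\in B(Y,Z)$.  Given $s\in R$ and $f\in B(X,Z)$,
  Lemma~\ref{lem:absorb} gives $f=w+n$ with $w\in B(Z)$ and
  $n\in N_{\{s\}}(Y,Z)$.  Then
  \[
    \mE_s(mf)=\mE_s(mw)+\mE_s(mn)=0+0 .
  \]
  Thus $m\in N_R(X,Z)$.
\end{proof}

\subsection{The mirror properties}

\begin{definition}
  We call $Z$ \emph{dominated on $R$} if there is a probability
  measure $\mu$ on $\sigma(Z)$ such that $\mP_s\ll\mu$ on $\sigma(Z)$
  for all $s\in R$.
\end{definition}

\begin{lemma}[Halmos and Savage]
  \label{lem:hs}
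  If $Z$ is dominated on $R$, there are $s_1,s_2,\ldots\in R$ such
  that $\mQ=\sum_k2^{-k}\mP_{s_k}$ satisfies $\mP_s\ll\mQ$ on
  $\sigma(Z)$ for all $s\in R$.
\end{lemma}

\begin{proof}
  Let $p_s$ be a $\mu$-density of $\mP_s$ on $\sigma(Z)$.  Choose the
  sequence, with repetitions allowed, to maximise the $\mu$-measure of
  $C=\bigcup_k\{p_{s_k}>0\}$.  The maximum is attained because
  countably many sequences can be merged into one.  By maximality,
  every $p_s$ vanishes $\mu$-almost everywhere off $C$.  If
  $A\in\sigma(Z)$ and $\mQ(A)=0$, then $\mu(A\cap C)=0$, and so
  $\mP_s(A)=0$.
\end{proof}

\begin{proposition}
  \label{prop:mirror}
  For any fixed $R$, the relation of Definition~\ref{def:basic}
  satisfies:
  \begin{itemize}
  \item[M2.] \ind{X}{Y}{X}.
  \item[M3.] \ind{X}{Y}{Z} and $W\preceq X$ imply \ind{W}{Y}{Z}.
  \item[M4.] If $Z$ is dominated on $R$, then \ind{X}{Y}{Z} and
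    $W\preceq X$ imply \ind{X}{Y}{(Z,W)}.
  \item[M5.] \ind{X}{Y}{Z} and \ind{W}{Y}{(X,Z)} imply
    \ind{(X,W)}{Y}{Z}.
  \end{itemize}
\end{proposition}

\begin{proof}\quad\\
  M2 and M3.  These follow from $B(X)\subseteq B(X)$ and
  $B(W)\subseteq B(X)$.

  \noindent M4.  Take $\mQ$ from Lemma~\ref{lem:hs}.  Given
  $f\in B(X)$, let $g\in B(Z,W)$ be a version of $\mE_\mQ(f\mid Z,W)$.
  For $u\in B(Z,W)$ the product $(f-g)u$ lies in $B(X,Z)$, so by
  Lemma~\ref{lem:absorb}
  \[
    (f-g)u=w+n,\qquad w\in B(Z),\quad n\in N_R(Y,Z).
  \]
  Multiply by $w$ and integrate with respect to $\mQ$.  The left side
  gives $0$, since $uw\in B(Z,W)$.  Also
  $\mE_\mQ(nw)=\sum_k2^{-k}\mE_{s_k}(nw)=0$.  Hence $\mE_\mQ(w^2)=0$.
  As $w$ is $\sigma(Z)$-measurable, it vanishes almost surely under
  every $\mP_s$, $s\in R$.  Therefore
  \[
    \mE_s\{(f-g)uv\}=\mE_s(nv)=0
    \qquad\text{for all } u\in B(Z,W),\ v\in B(Y),\ s\in R .
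  \]
  By the monotone class theorem, $uv$ may be replaced here by any
  member of $B(Y,Z,W)$.  That is, $f-g\in N_R(Y,Z,W)$.

  \noindent M5.  Apply Lemma~\ref{lem:absorb} to the second premiss
  and then to the first:
  \[
    B(X,W)\subseteq B(X,Z)+N_R(X,Y,Z)\subseteq B(Z)+N_R(Y,Z).
    \qedhere
  \]
\end{proof}

\section{The general relation}
\label{sec:gen}

To admit decision variables in the left-most term, CD use the set
$\cS_z$ of regimes under which $z$ is a possible value of $Z$.
(Formally, $Z$ takes values in a topological space, and every open
neighbourhood of $z$ is to have positive probability.  The form of
$\cS_z$ plays no part below.)  Let $V(K,\Theta\mid Z,\Phi)$ denote the
following \emph{variation independence} property: on each set
$\{s\in\cS_z:\Phi(s)=\phi\}$, the range of $(K,\Theta)$ is the product
of the ranges of $K$ and $\Theta$.  This property is symmetric in $K$
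and $\Theta$, and it holds whenever one of them is a function of
$\Phi$.

In our notation, Definitions~7.1--7.3 of CD read as follows.

\begin{definition}
  \label{def:gen}
  For complementary $K,\Theta,\Phi$, the relation
  \ind{(X,K)}{(Y,\Theta)}{(Z,\Phi)} means
  \begin{equation}
    \label{eq:def}
    \ind{X}{Y}{Z}\on{K,\Phi},\qquad
    \ind{Y}{0}{Z}\on{\Theta,\Phi},\qquad
    V(K,\Theta\mid Z,\Phi).
  \end{equation}
  A variable omitted from a term is taken to be constant.
\end{definition}

\subsection{Separoid properties}

\begin{theorem}
  \label{thm:main}
  Let $X,Y,Z,W$ be stochastic variables, and suppose that the decision
  variables in each relation below are complementary.  Then:
  \begin{itemize}
  \item[P$1^g$.] \ind{(X,K)}{(Y,\Theta)}{(Z,\Phi)} implies
    \ind{(Y,\Theta)}{(X,K)}{(Z,\Phi)}.
  \item[P$2^g$.] \ind{(X,K)}{(Y,\Theta)}{(Y,\Theta)}.
  \item[P$3^g$.] \ind{(X,K)}{(Y,\Theta)}{(Z,\Phi)} and $W\preceq Y$
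    imply \ind{(X,K)}{(W,\Theta)}{(Z,\Phi)}.
  \item[P$4^g$.] If $Z$ is dominated on each fibre of $(\Theta,\Phi)$,
    then \ind{(X,K)}{(Y,\Theta)}{(Z,\Phi)} and $W\preceq Y$ imply
    \ind{(X,K)}{Y}{(Z,W,\Phi,\Theta)}.
  \item[P$5^g$.] \ind{(X,K)}{(Y,\Theta)}{(Z,\Phi)} and
    \ind{(X,K)}{W}{(Y,Z,\Theta,\Phi)} imply
    \ind{(X,K)}{(Y,W,\Theta)}{(Z,\Phi)}.
  \end{itemize}
\end{theorem}

\begin{remark}
  \label{rem:cases}
  This contains Theorem~7.1 of CD, because each of their three
  conditions for P$4^g$ supplies a dominating $\mu$.
  \begin{enumerate}[label=(\roman*)]
  \item If the regime space is discrete (countable), take a mixture of
    all the $\mP_s$ with positive weights.
  \item If the variables are discrete, then $\sigma(Z)$ is generated
    by a countable partition; give each cell positive mass.
  \item If each fibre of $\Phi$, or each fibre of $(\Theta,\Phi)$, has
    a dominating regime $s^*$, take $\mu=\mP_{s^*}$.
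  \end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]\quad\\
  P$1^g$.  The first condition in \eqref{eq:def} gives
  \ind{X}{Y}{Z}\on{\{s\}} for every $s$, so Lemma~\ref{lem:sym}
  strengthens the second to \ind{Y}{X}{Z}\on{\Theta,\Phi}.  Since
  $N_R(Y,Z)\subseteq N_R(Z)$, the first also gives
  \ind{X}{0}{Z}\on{K,\Phi}.  Thus
  \begin{equation}
    \label{eq:rev}
    \ind{Y}{X}{Z}\on{\Theta,\Phi},\qquad
    \ind{X}{0}{Z}\on{K,\Phi},\qquad
    V(\Theta,K\mid Z,\Phi),
  \end{equation}
  which is the definition of the reversed relation.

  By P$1^g$, we may use \eqref{eq:rev} in place of \eqref{eq:def}.
  Its last two conditions do not involve $Y$.  Moreover, they are
  automatic when $\Theta$ is a function of $\Phi$.  Indeed $V$ then
  holds, and the fibres of $(K,\Phi)$ are single regimes, for which
  \ind{X}{0}{Z} only asserts that conditional expectations exist.
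  Each remaining property is now an instance of
  Proposition~\ref{prop:mirror} on the fibres of $(\Theta,\Phi)$.

  \noindent P$2^g$.  The claim reduces to \ind{Y}{X}{Y}\on{\Theta},
  which is M2.

  \noindent P$3^g$.  The last two conditions are unchanged, and M3
  turns the first into \ind{W}{X}{Z}\on{\Theta,\Phi}.

  \noindent P$4^g$.  The conclusion reduces to
  \ind{Y}{X}{(Z,W)}\on{\Theta,\Phi}, which M4 provides.

  \noindent P$5^g$.  The last two conditions are those of the first
  premiss.  The second premiss reduces to
  \ind{W}{X}{(Y,Z)}\on{\Theta,\Phi}, and M5 yields
  \ind{(Y,W)}{X}{Z}\on{\Theta,\Phi}.
\end{proof}

\begin{remark}
  The one-sided rules of CD follow too.  Their P$3''$--P$5''$ are
  M3--M5 on the fibres of $\Phi$.  For constant $K$, the last two
  conditions in \eqref{eq:def} are automatic, so their P$1'$, P$2'$,
  P$3'$ and P$5'$ (Theorem~3.5) are special cases of
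  Theorem~\ref{thm:main}.  Their P$4'$ says that \ind{X}{Y}{Z}\on{\Phi}
  and $W\preceq Y$ imply \ind{X}{Y}{(Z,W)}\on{\Phi}.  It holds because
  $B(Z)\subseteq B(Z,W)$ and $N_R(Y,Z,W)=N_R(Y,Z)$.
\end{remark}

\section{Other approaches}
\label{sec:other}

\subsection{Undominated families}

CD ask whether P$4''$, that is M4, needs any side condition.  When $Y$
is constant this is a question about sufficiency, which \citet{burk}
answered.  A $\sigma$-algebra containing a sufficient one need not be
sufficient, but adjoining a countably generated $\sigma$-algebra does
preserve sufficiency.  The proposition and example below adapt his
results to the present setting.

\begin{proposition}
  \label{prop:count}
  If $\sigma(W)$ is countably generated, then M4 and P$4^g$ hold
  without domination.
\end{proposition}

\begin{proof}
  It is enough to prove M4.  Let $\cC_1,\cC_2,\ldots$ be successively
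  finer finite partitions that together generate $\sigma(W)$.  For
  $h\in B(X)$ let $T(h)\in B(Z)$ be a common version.  Given
  $f\in B(X)$, put
  \[
    g_k=\sum_{C\in\cC_k}\one_C\,\frac{T(f\one_C)}{T(\one_C)},
  \]
  reading a ratio with zero denominator as $0$.  By Bayes' formula,
  $g_k$ is a version of $\mE_s(f\mid Y,Z,\cC_k)$ for every $s\in R$.
  By martingale convergence \citep[Theorem~14.2]{wil}, $g_k$ tends
  $\mP_s$-almost surely to $\mE_s(f\mid Y,Z,W)$.  So $\limsup_kg_k$,
  truncated at $\pm\sup|f|$, is a common version in $B(Z,W)$.
\end{proof}

\begin{example}
  \label{ex:fail}
  Let $\Omega=\mathbb{R}\setminus\{0\}$ with its Borel sets, let
  $\cS=(0,\infty)$, and let $\mP_s$ give mass $\frac12$ to each of
  $\pm s$.  Take $X(\omega)=\omega$ and $Z=|X|$.  Let $W$ be the
  identity map into $\Omega$ equipped with the $\sigma$-algebra of
  countable and co-countable sets, so that $W\preceq X$.  Then
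  \ind{X}{0}{Z}\on{\cS}, with common version
  $\{f(\omega)+f(-\omega)\}/2$ for $f$.

  Suppose that \ind{X}{0}{(Z,W)}\on{\cS}.  Every singleton lies in
  $\sigma(W)$ and has positive mass in some regime, so a common
  version for $\one_{\{X>0\}}$ must equal it everywhere.  Hence
  $\{X>0\}\in\sigma(Z,W)$.  This is false, since every set in
  $\sigma(Z,W)$ differs from its reflection in only countably many
  points.  So M4 fails, and with it P$4^g$, applied to
  \ind{\Sigma}{X}{Z}.
\end{example}

\subsection{The Bayesian interpretation}

Our proof avoids Theorem~4.4 of CD, but that result can also be read
off from Definition~\ref{def:basic}.

\begin{proposition}
  Let $\cS$ be countable, let $\pi$ be a strictly positive
  distribution on it, and define $\mP^*$ on $\Omega\times\cS$ by
  $\mP^*(A\times\{s\})=\pi(s)\mP_s(A)$.  For complementary $\Theta$
  and $\Phi$, the relation \ind{X}{(Y,\Theta)}{(Z,\Phi)} holds if and
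  only if it holds as an ordinary conditional independence under
  $\mP^*$.
\end{proposition}

\begin{proof}
  A bounded function $w$ on $\Omega\times\cS$ is
  $\sigma(Z,\Phi)$-measurable exactly when
  $w(\cdot,s)=w_{\Phi(s)}$ with each $w_\phi\in B(Z)$.  A bounded
  function is $\sigma(Y,Z,\Theta,\Phi)$-measurable exactly when all
  its sections lie in $B(Y,Z)$.  As $\pi>0$, such a $w$ is therefore a
  version of $\mE^*(f\mid Y,Z,\Theta,\Phi)$, for $f\in B(X)$, if and
  only if $f-w_{\Phi(s)}\in N_{\{s\}}(Y,Z)$ for every $s$.  Common
  versions can be chosen bounded by $\sup|f|$ on all fibres, so the
  two relations agree.
\end{proof}

\section{Discussion}
\label{sec:disc}

The three side conditions of CD have one job: to ensure that a
function of $Z$ which vanishes almost surely under a suitable mixture
of regimes does so under every regime in the fibre.  Nothing is
required of $X$, $Y$ or $W$.  In particular a discrete $Z$ suffices,
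whatever the other variables and the regime space may be.  Two regimes
are always dominated, so the same proof gives weak union for the
pairwise relation of CD.  When $W$ is real or vector valued,
Proposition~\ref{prop:count} removes the side condition altogether,
while Example~\ref{ex:fail} shows that for arbitrary ranges some
condition must remain.

\end{document}
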